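# A Short Proof of the Error Bounds for Continual Mean Estimation Under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the private release of running means when each user may contribute many data points. Kalinin, Najar, Roth and Lampert (2026) bounded the root mean squared error of three matrix factorizations for this task, each with and without a banded inverse. We give a short, self-contained proof of their theorem. Its six bounds are instances of one formula, which is tight up to absolute constants at every step and for every bandwidth. The proof works with the partial sums of the inverse coefficients, and it needs neither estimates of Gregory coefficients nor a decay rate for the banded inverse factorization.

## 1 Introduction

A running mean is often published while the data are still arriving. If one person supplies several data points, user-level differential privacy asks that the whole sequence of releases hide all of them together. The *Matrix Factorization* mechanism (Li et al., 2015) achieves this with correlated Gaussian noise. Its error is the product of a Frobenius norm and a sensitivity.

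The work closest to ours is that of Kalinin, Najar, Roth and Lampert (2026), henceforth KNRL. They introduced the Toeplitz correlation matrix with coefficients $1,\frac12,\frac13,\dots$ for mean estimation. Their main theorem compares it with the identity and with the square root of the prefix-sum matrix (Fichtenberger et al., 2023). Their proof, the only one we know, treats five cases separately. It relies on sharp bounds for Gregory coefficients (Blagouchine, 2016) and on the sensitivity theorems of Kalinin and Lampert (2024) and Kalinin et al. (2025).

Repeated participation has also been studied for prefix sums. Choquette-Choo et al. (2023) introduced $b$-min-separation, and Kalinin et al. (2025) introduced the banded inverse square root. More recently, Kalinin, Rehn et al. (2026) showed that the sensitivity of a nonnegative, nonincreasing Toeplitz matrix is determined, up to constants, by the $\ell_1$ and $\ell_2$ norms of its first column. They applied this to fractional powers of the prefix-sum matrix. We use their characterization and include a proof of it. For mean estimation it leaves the task of controlling the inverse of the harmonic matrix and the effect of banding that inverse.

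**Contributions:** We give **one elementary argument for all cases of the main theorem of KNRL**. The point is that a single number, the sum of the first $p$ inverse coefficients, controls the effect of bandwidth $p$ on both factors of the error. This number is an explicit product, or an average of such products, and is estimated in a few lines. The same argument gives matching lower bounds for these factorizations and covers every bandwidth.

## 2 Background

Let $\mathrm{LTT}(c)$ be the $n\times n$ lower triangular Toeplitz matrix with first column $c_0,\dots,c_{n-1}$. Multiplying such matrices corresponds to multiplying their generating functions $c(x)=\sum_j c_jx^j$ modulo $x^n$. The running means of a stream $\mathbf X\in\mathbb R^{n\times d}$ are the rows of $\mathbf{AX}$, where

$$
\mathbf A=\mathbf D\mathbf E_1,\qquad \mathbf D=\operatorname{diag}(1,\tfrac12,\dots,\tfrac1n),\qquad \mathbf E_1=\mathrm{LTT}(1,\dots,1).
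$$

Given $n\times n$ factors $\mathbf A=\mathbf{BC}$, the mechanism releases $\mathbf B(\mathbf{CX}+\mathbf Z)$ with Gaussian noise $\mathbf Z$.

A user participates at most $k$ times, at steps at least $b$ apart, where $1\le k,b\le n$. We assume only that

$$
n\le kb\le 2n. \tag{1}
$$

This holds under both conventions used by KNRL, $b=\lceil n/k\rceil$ and $k=\lceil n/b\rceil$. The sensitivity and the root mean squared error (RMSE) at step $t$ are

$$
\mathrm{sens}_{k,b}(\mathbf C)=\max_{\boldsymbol\Delta}\|\mathbf C\boldsymbol\Delta\|_F,
\qquad
\mathcal E_t(\mathbf B,\mathbf C)=\frac1{\sqrt t}\,\|\mathbf B_{:t}\|_F\cdot\mathrm{sens}_{k,b}(\mathbf C).
$$

Here $\mathbf B_{:t}$ consists of the first $t$ rows of $\mathbf B$. The maximum is over $\boldsymbol\Delta\in\mathbb R^{n\times d}$ with at most $k$ nonzero rows, each of norm at most $1$, at positions at least $b$ apart.

The three correlation matrices $\mathbf C=\mathrm{LTT}(c)$ under study are

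$$
\mathbf I:\ c(x)=1,\qquad
\mathbf E_1^{1/2}:\ c(x)=(1-x)^{-1/2},\qquad
\mathbf D_{\mathrm{Toep}}:\ c(x)=\sum_{j\ge0}\frac{x^j}{j+1}=\frac{-\ln(1-x)}{x}.
$$

**Definition 1 (Banded inverse factorization).** For $1\le p\le n$, keep the first $p$ diagonals of $\mathbf C^{-1}$, counting the main one, and replace the others by zero. Let $\mathbf C^p$ be the inverse of the result, and let $\mathbf B^p=\mathbf A(\mathbf C^p)^{-1}$.

The non-banded factorization is the case $p=n$. We write $H_m=\sum_{i=1}^m 1/i$, and $X\asymp Y$ for $X=\Theta(Y)$. All implied constants are absolute.

## 3 Error of Mean Estimation with Matrix Factorization

Let $\mathbf C$ be any of the three matrices. Define

$$
S_p=\sum_{j<p}c_j,\qquad Q_p=\sum_{j<p}c_j^2,\qquad a(x)=\sum_{j\ge0}a_jx^j=\frac1{(1-x)\,c(x)}.
$$

Then $\mathbf E_1\mathbf C^{-1}=\mathrm{LTT}(a)$, so the $a_j$ are the partial sums of the coefficients of $\mathbf C^{-1}$. The first lemma contains everything we need about the individual matrices. All proofs are in Appendix B.

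**Lemma 1.** *The sequences $a$ and $c$ start at $1$ and are nonnegative and nonincreasing. For every $p\ge1$,*

$$
\tfrac14\le a_{p-1}S_p\le 1. \tag{2}
$$

*The pair $(S_p,Q_p)$ has order $(1,1)$ for $\mathbf I$, order $(\sqrt p,H_p)$ for $\mathbf E_1^{1/2}$, and order $(H_p,1)$ for $\mathbf D_{\mathrm{Toep}}$.*

Banding the inverse freezes the sequence $a$ at the value $a_{p-1}$. As a result, the first $p$ coefficients of $\mathbf C^p$ carry a constant fraction of its weight.

**Lemma 2.** *We have $\mathbf E_1(\mathbf C^p)^{-1}=\mathrm{LTT}(\tilde a)$ with $\tilde a_j=\max(a_j,a_{p-1})$. Moreover, $\mathbf C^p=\mathrm{LTT}(\tilde c)$, where $\tilde c$ is nonnegative and nonincreasing and*

$$
S_p\le\sum_{j<n}\tilde c_j\le4S_p,\qquad Q_p\le\sum_{j<n}\tilde c_j^{\,2}\le4Q_p.
$$

### 3.1 Single Participation

The Frobenius factor does not depend on how often users participate.

**Lemma 3.** *For $1\le t,p\le n$, we have $\|\mathbf B^p_{:t}\|_F^2\asymp 1+H_t/S_p^2$.*

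For $k=1$, the squared sensitivity of $\mathbf C$ is its largest squared column norm $Q_n$. Lemmas 1 and 3 therefore give $\mathcal E_n\asymp1/\sqrt n$ for $\mathbf D_{\mathrm{Toep}}$, and $\mathcal E_n\asymp\sqrt{H_n/n}$ for the other two matrices.

### 3.2 Multi-participation

The next statement is Lemma 1 of Kalinin, Rehn et al. (2026), with weaker constants and with (1) in place of $n=kb$.

**Lemma 4.** *Let $h_0\ge\dots\ge h_{n-1}\ge0$, and put $S=\sum_jh_j$ and $Q=\sum_jh_j^2$. Then*

$$
\mathrm{sens}^2_{k,b}(\mathrm{LTT}(h))\asymp k\,(Q+S^2/b).
$$

Multiplying the two factors gives the error.

**Theorem 1.** *For $\mathbf C\in\{\mathbf I,\mathbf E_1^{1/2},\mathbf D_{\mathrm{Toep}}\}$ and all $1\le t,p\le n$,*

$$
\mathcal E_t(\mathbf B^p,\mathbf C^p)^2\asymp\frac kt\left(1+\frac{H_t}{S_p^2}\right)\left(Q_p+\frac{S_p^2}{b}\right).
$$

The main theorem of KNRL follows by substitution.

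**Corollary 1 (Theorem 2 of KNRL).** *The bounds of Table 1 hold. In the banded inverse column, $p=\lceil\log_2b\rceil$ for $\mathbf E_1^{1/2}$ and $p=b$ otherwise.*

**Table 1.** Bounds on $\mathcal E_t$. So that the logarithms do not degenerate, take $t\ge2$ for $\mathbf I$, $n>k$ where $\ln(n/k)$ occurs, and $n\ge3k$ where $\ln\ln(n/k)$ occurs. Theorem 1 has no such restrictions.

| $\mathbf C$ | Not banded | Banded inverse |
|---|---|---|
| $\mathbf E_1^{1/2}$ | $\Theta\Big(\sqrt{\frac{k(\ln n+k)}{t}}\Big)$ | $O\Big(\sqrt{\frac{k\ln n\,\ln\ln(n/k)}{t\ln(n/k)}}+\frac{k}{\sqrt{nt}}\sqrt{\ln n}\Big)$ |
| $\mathbf I$ | $\Theta\Big(\sqrt{\frac{k\ln t}{t}}\Big)$ | $\Theta\Big(\sqrt{\frac{k\ln t}{t}}\Big)$ |
| $\mathbf D_{\mathrm{Toep}}$ | $O\Big(\sqrt{\frac kt}+\frac{k}{\sqrt{nt}}\sqrt{\ln k\ln n}\Big)$ | $O\Big(\sqrt{\frac kt}+\sqrt{\frac{k\ln k}{t\ln^2(n/k)}}\Big)$ |

KNRL complement the table with a lower bound for other factorizations. Their argument, which builds on Kalinin et al. (2025), is already short, and we repeat it only for completeness.

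**Proposition 1 (Theorem 3 of KNRL).** *Every factorization $\mathbf A=\mathbf{BC}$ has $\mathcal E_n=\Omega(k/n+1/\sqrt n)$. Suppose also that $\mathbf C$ is lower triangular and is (a) Toeplitz with positive coefficients, (b) $b$-banded and Toeplitz, or (c) $b$-banded with unit-norm columns. Then $\mathcal E_n=\Omega(\sqrt{k/n})$.*

**Remark on the bandwidth.** For $\mathbf D_{\mathrm{Toep}}$, Theorem 1 gives

$$
\mathcal E_n^2\asymp\frac kn\left(1+\frac{H_n}{b}+\frac{H_n}{H_p^2}+\frac{H_p^2}{b}\right).
$$

The last two terms are absorbed by the first two when $H_p^2\asymp H_n$. Hence, for $n\ge3$, the bandwidth $p=\lceil e^{\sqrt{\ln n}}\rceil$ is optimal up to a constant factor for every $b$. This is consistent with KNRL's empirical finding that bandwidths far below $b$ work well.

## 4 Comparison with the Earlier Proof

Appendix B uses no outside result beyond elementary calculus. The following table shows what replaces each part of the proof of KNRL.

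| Step | KNRL | This paper |
|---|---|---|
| Inverse of $\mathbf D_{\mathrm{Toep}}$ | Cited two-term bounds on Gregory coefficients, then estimates of their sums and first moments | One integral of a product |
| Frobenius norms | Case by case, with an Euler sum and an induction checked numerically up to $21$ | One exchange of summation |
| Banded inverse of $\mathbf D_{\mathrm{Toep}}$ | An induction proving exponential decay for large $p$ | One entry of a matrix identity |
| Sensitivity of $\mathbf E_1^{1/2}$ and its banded inverse | Two cited theorems | Lemmas 2 and 4 |
| Sensitivity of $\mathbf D_{\mathrm{Toep}}$ | Three double sums, using Stirling's formula, entropy bounds and the dilogarithm | Lemma 4 |

Inserting the lemma of Kalinin, Rehn et al. (2026) into the earlier proof would shorten the last two rows. The savings in the first three rows, and the merging of the cases, come from (2) and Lemma 2.

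Lemma 2 also repairs one step. KNRL derive the monotonicity of $\tilde c$ from $\tilde c_{\ell-j}\le\tilde c_{\ell-1}$, an inequality that points the wrong way for a decreasing sequence. We use a differencing argument instead, following the treatment of the square root in Kalinin et al. (2025, Lemma 8).

Two further ingredients are classical. For $\mathbf D_{\mathrm{Toep}}$, the numbers $j!\,a_j$ are the unsigned Cauchy numbers of the second kind, whose integral representation and order of growth are well known (Comtet, 1974; Merlini et al., 2006). The bound $\sum_j\tilde c_j\le1/a_{p-1}$ is a finite form of the formula for the total mass of a transient renewal sequence (Feller, 1968, Chapter XIII).

## 5 Conclusion and Future Directions

The errors of all three factorizations, at every bandwidth, are governed by the two sums $S_p$ and $Q_p$. We did not optimize constants, and we did not revisit the distributional results of KNRL. A natural next step is to find the leading constants in Theorem 1, since they decide the best bandwidth at practical stream lengths.

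## A Key Relationships

We use three elementary facts.

1. For $z_i\in[0,1]$, we have $\prod_i(1-z_i)\ge1-\sum_iz_i$.
2. For $j\ge1$, we have $\sum_{m\ge j}m^{-2}\le2/j$.
3. We have $\ln(m+1)\le H_m\le1+\ln m$. In particular, $H_m^2=O(m)$ and $\sum_m1/(mH_m^2)<\infty$.

## B Proofs

**Proof of Lemma 1.** For $0\le u\le1$, the binomial series reads

$$
(1-x)^{u-1}=\sum_{j\ge0}P_j(u)\,x^j,\qquad P_j(u)=\prod_{i=1}^j\Big(1-\frac ui\Big).
$$

For $\mathbf D_{\mathrm{Toep}}$ and $0<x<1$,

$$
a(x)=\frac{-x}{(1-x)\ln(1-x)}=\int_0^1(1-x)^{u-1}\,du.
$$

The series has nonnegative terms, so we may integrate it term by term. For $\mathbf I$, $\mathbf E_1^{1/2}$ and $\mathbf D_{\mathrm{Toep}}$ respectively, we obtain

$$
a_j=1,\qquad a_j=c_j=P_j(\tfrac12),\qquad a_j=\int_0^1P_j(u)\,du.
$$

As a sequence in $j$, $P_j(u)$ starts at $1$ and is nonnegative and nonincreasing. The same therefore holds for $a$ in all three cases, and for $c$ in the second. For $c$ in the other two cases it is immediate.

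Comparing coefficients of $x^{p-1}$ in $a(x)c(x)=1/(1-x)$ gives the upper bound in (2):

$$
1=\sum_{j<p}a_{p-1-j}\,c_j\ge a_{p-1}S_p.
$$

It remains to prove the lower bound and to find the orders of $S_p$ and $Q_p$.

- For $\mathbf I$, we have $a_{p-1}=S_p=Q_p=1$.

- For $\mathbf D_{\mathrm{Toep}}$, we have $S_p=H_p$ and $1\le Q_p\le2$. By Fact 1, $P_{p-1}(u)\ge1-uH_p$, so
$$
a_{p-1}\ge\int_0^{1/H_p}(1-uH_p)\,du=\frac1{2H_p}.
$$

- For $\mathbf E_1^{1/2}$, use $(1-\frac1{2i})^2\ge\frac{i-1}{i}$ for $2\le i\le p$. The product telescopes to give $a_{p-1}^2\ge a_p^2\ge\frac1{4p}$. Since $c=a$ is nonincreasing,
$$
\tfrac14\le p\,a_{p-1}^2\le a_{p-1}S_p\le1.
$$
This also shows $c_j^2\asymp1/(j+1)$, so $S_p\asymp\sqrt p$ and $Q_p\asymp H_p$. ∎

**Proof of Lemma 2.** For $p=1$ we have $\mathbf C^p=\mathbf I$ and the claims are immediate, so let $p\ge2$. The generating function of $\mathbf C^{-1}$ is

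$$
(1-x)\,a(x)=1-\sum_{i\ge1}f_ix^i,\qquad f_i=a_{i-1}-a_i\ge0.
$$

Deleting the terms with $i\ge p$ leaves the partial sums $a_{\min(j,p-1)}=\max(a_j,a_{p-1})$. This is the formula for $\tilde a$. Inverting the truncated series gives

$$
\tilde c_j=c_j\quad(j<p),\qquad\qquad \tilde c_j=\sum_{i=1}^{p-1}f_i\,\tilde c_{j-i}\quad(j\ge p-1).
$$

Thus $\tilde c\ge0$. Its first $p$ terms are nonincreasing, and for $j\ge p$ induction gives

$$
\tilde c_{j-1}-\tilde c_j=\sum_{i=1}^{p-1}f_i\,(\tilde c_{j-i-1}-\tilde c_{j-i})\ge0.
$$

The two lower bounds follow by keeping only the first $p$ terms. For the upper bounds, read off the bottom-left entry of $\mathrm{LTT}(\tilde a)\,\mathrm{LTT}(\tilde c)=\mathbf E_1$:

$$
1=\sum_{j<n}\tilde a_{n-1-j}\,\tilde c_j\ge a_{p-1}\sum_{j<n}\tilde c_j.
$$

By (2), $\sum_{j<n}\tilde c_j\le4S_p$. The terms with $j\ge p$ therefore sum to at most $3S_p$, and each is at most $c_{p-1}$. So their squares sum to at most $3c_{p-1}S_p\le3Q_p$. ∎

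### B.1 Single Participation

**Proof of Lemma 3.** By Lemma 2, $\mathbf B^p=\mathbf D\,\mathrm{LTT}(\tilde a)$, so

$$
\|\mathbf B^p_{:t}\|_F^2=\sum_{m=1}^t\frac1{m^2}\sum_{j=1}^{m}\max(a_{j-1}^2,a_{p-1}^2).
$$

For $\mathbf I$ this equals $H_t\asymp1+H_t$. In the other two cases it is at least $1$, from the term $m=1$, and it is at least $a_{p-1}^2H_t$. For the upper bound, replace the maximum by a sum and exchange the summations. Fact 2 and (2) give

$$
\|\mathbf B^p_{:t}\|_F^2\le a_{p-1}^2H_t+\sum_{j\ge1}a_{j-1}^2\sum_{m\ge j}\frac1{m^2}\le a_{p-1}^2H_t+\sum_{j\ge1}\frac{2}{jS_j^2}.
$$

The last series converges both for $S_j\asymp\sqrt j$ and for $S_j=H_j$. Finally, $a_{p-1}\asymp1/S_p$ by (2). ∎

### B.2 Multi-Participation

**Proof of Lemma 4.** Let $\mathbf h_1,\dots,\mathbf h_n$ be the columns of $\mathrm{LTT}(h)$, and put $h_j=0$ for $j\ge n$.

*Upper bound.* Monotonicity gives $\langle\mathbf h_i,\mathbf h_j\rangle\le S\,h_{j-i}$ for $i<j$. It also gives $\sum_{\ell\ge1}h_{\ell b}\le S/b$, because $h_{\ell b}$ is at most the average of the $b$ terms before it. Let $\pi$ be the set of nonzero rows of an admissible $\boldsymbol\Delta$. The $\ell$-th element of $\pi$ after $i\in\pi$ is at least $i+\ell b$. Since all inner products of columns are nonnegative,

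$$
\|\mathrm{LTT}(h)\boldsymbol\Delta\|_F^2\le\sum_{i,j\in\pi}\langle\mathbf h_i,\mathbf h_j\rangle\le k\Big(Q+2S\sum_{\ell\ge1}h_{\ell b}\Big)\le k\Big(Q+\frac{2S^2}b\Big).
$$

*Lower bound.* Let $\mathbf y=\sum_{0\le i<n/b}\mathbf h_{1+ib}$. By (1) this sum has at most $k$ terms, so the sensitivity is at least $\|\mathbf y\|_2$. The column $\mathbf h_{1+ib}$ contains the $n-ib$ largest coefficients. It therefore carries at least a fraction $1-ib/n$ of both $S$ and $Q$. These fractions add up to

$$
W\ge\int_0^{n/b}\Big(1-\frac{sb}n\Big)ds=\frac n{2b}\ge\frac k4.
$$

Nonnegativity gives $\|\mathbf y\|_2^2\ge WQ\ge kQ/4$. Cauchy–Schwarz gives $\|\mathbf y\|_2^2\ge(WS)^2/n\ge kS^2/(8b)$. Averaging the two bounds completes the proof. ∎

**Proof of Theorem 1.** By Lemma 2, we may apply Lemma 4 to $h=\tilde c$, and it gives $\mathrm{sens}^2_{k,b}(\mathbf C^p)\asymp k(Q_p+S_p^2/b)$. Multiply by the estimate of Lemma 3 and divide by $t$. ∎

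**Proof of Corollary 1.** Put $R=t\,\mathcal E_t^2/k$. For $\mathbf I$, Theorem 1 gives $R\asymp H_t\asymp\ln t$ at every bandwidth. For the other two matrices it gives

$$
\mathbf E_1^{1/2}:\ R\asymp\Big(1+\frac{H_t}p\Big)\Big(H_p+\frac pb\Big),
\qquad
\mathbf D_{\mathrm{Toep}}:\ R\asymp\Big(1+\frac{H_t}{H_p^2}\Big)\Big(1+\frac{H_p^2}b\Big).
$$

By (1), we have $n/k\le b\le2n/k$ and $H_t\le H_n\le H_b+\ln k$. Recall also that $H_b^2=O(b)$.

- For $\mathbf E_1^{1/2}$ with $p=n$, we get $R\asymp H_n+n/b\asymp\ln n+k$.

- For $\mathbf E_1^{1/2}$ with $p=\lceil\log_2b\rceil$, we have $p\le b$ and $p\asymp\ln(n/k)$. Hence
$$
R\asymp\Big(1+\frac{H_t}p\Big)H_p=O\Big(\frac{\ln n\,\ln\ln(n/k)}{\ln(n/k)}\Big),
$$
which gives the first term of the table entry. In the excluded range $k<n<3k$, the bandwidth is bounded and $R=O(\ln n)$, which gives its second term.

- For $\mathbf D_{\mathrm{Toep}}$ with $p=n$, we get $R\asymp1+H_n^2/b=O(1+\ln^2k/b)=O\big(1+\frac kn\ln k\ln n\big)$.

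- For $\mathbf D_{\mathrm{Toep}}$ with $p=b$, we get $R\asymp1+H_t/H_b^2=O\big(1+\ln k/\ln^2(n/k)\big)$.

Multiplying by $k/t$ and taking square roots yields Table 1. ∎

**Proof of Proposition 1.** Let $\mathbf v\in\{0,1\}^n$ indicate the positions $1,1+b,1+2b,\dots$. Then

$$
\sqrt n\,\mathcal E_n\ge\|\mathbf B\|_F\|\mathbf{Cv}\|_2\ge\|\mathbf{Av}\|_2.
$$

The entry $(\mathbf{Av})_m=\lceil m/b\rceil/m$ equals $1$ for $m=1$, and is always at least $1/b\ge k/(2n)$. Hence $\mathcal E_n\ge\max\{1/\sqrt n,\,k/(2n)\}$.

If $\mathbf C$ is lower triangular, then so is $\mathbf B=\mathbf{AC}^{-1}$, and $\|\mathbf B\|_F\ge|B_{1,1}|=1/|C_{1,1}|$. In each of the cases (a)–(c), the columns selected by $\mathbf v$ have norm at least $|C_{1,1}|$ and nonnegative inner products. There are at least $n/b\ge k/2$ of them. Thus $\|\mathbf{Cv}\|_2\ge|C_{1,1}|\sqrt{k/2}$, and $\mathcal E_n\ge\sqrt{k/(2n)}$. ∎
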